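\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\STP}{\texttt{STP}}
\newcommand{\STPIS}{\texttt{STP}$_{\texttt{IS}}$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Diffuse Importance Sampling Cannot Accelerate the Three Points Method in High Dimension, but Concentrated Sampling Can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth convex minimization in $\R^n$ by the stochastic three points method with importance sampling: draw a coordinate, evaluate the function one step away on either side, and keep the best of the three points. We ask how fast the method can be when its probabilities and stepsizes are learned from all earlier function values. Let $\kappa$ be the average coordinate Lipschitz constant divided by the strong convexity constant. Our main result is an information-theoretic lower bound for $n\gtrsim\kappa^3\log^2n$. If the probabilities are constant, or adaptive but at most $(n\kappa^3)^{-1/2}$, then every stepsize rule needs $\Omega(n\kappa/\log^2n)$ iterations to reduce the error by a factor of eight on some quadratic. This is tight up to logarithms. In contrast, a rule that knows the problem constants and may repeat a coordinate needs only $\tilde O(n\kappa^{2/3})$ iterations on every coordinate-wise smooth, strongly convex function. It uses two exact function values per iteration and has no other access to the objective. Both results extend to convex functions with a bounded level set.
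\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is convex and differentiable, and attains its minimum $f_*$ at a point $x_*$. Smoothness is measured one coordinate at a time.

\begin{assumption}\label{ass:smooth}
There are $L_1,\dots,L_n>0$ such that, for all $x\in\R^n$, $t\in\R$ and $i$,
\[
f(x+te_i)\le f(x)+t\,\nabla_if(x)+\tfrac{L_i}{2}t^2 .
\]
\end{assumption}

\noindent\textbf{DFO.}
In derivative-free optimization (DFO), only values of $f$ are available. Among the oldest approaches is direct search, which tries a few points near the current one and moves when it finds an improvement \cite{HJ,KLT}. The stochastic three points method (\STP) \cite{STP} is a randomized version with one direction and two trial points per iteration. Bibi et al.\ \cite{Bibi} sampled the direction nonuniformly from a basis. For a $\lambda$-strongly convex function, their method \STPIS{} needs $O(\lambda^{-1}\sum_iL_i\log(1/\epsilon))$ iterations. In their control experiments, the probabilities come from a neural network fitted to past evaluations. Other ways of adapting coordinate probabilities appear in \cite{GD,SRJ}.

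The guarantee for \STPIS{} is linear in the condition number, and so is the guarantee for its momentum variant \cite{SMTP}. A square-root dependence is attainable from function values \cite{NS}, from partial derivatives \cite{AQRY,NSt}, and even from comparisons \cite{RM,Lob}. These accelerated methods, however, query extrapolated points that differ from the current iterate in many coordinates.

It is not clear that extrapolation is needed. Stepsizes alone accelerate gradient descent \cite{AP}, although there are lower bounds for prescribed schedules \cite{MC}. Successive over-relaxation changes one coordinate at a time and never increases the objective, yet it attains the square-root rate on consistently ordered quadratics \cite{Young}. This leads to our question: \emph{can any choice of probabilities and stepsizes, however it is learned, accelerate the three points method itself?}

\medskip
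\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. We set $\Lambda=\sum_iL_i$, $\bar L=\Lambda/n$, $S=\sum_i\sqrt{L_i}$ and $t_+=\max\{t,0\}$. The symbol $O$ hides absolute constants, and a tilde also hides logarithmic factors.

\begin{algorithm}[t]
\caption{\textbf{Three Points Method with a Learned Rule}}\label{alg:stp}
\begin{description}
\item[Initialization] Take $x_0\in\R^n$ and evaluate $f(x_0)$.
\item[For $k=0,1,2,\dots$]\mbox{}
\begin{enumerate}
\item Choose a probability vector $p^k$ from the history, and draw $i_k\sim p^k$.
\item Choose a stepsize $\alpha_k\ge0$ from the history and $i_k$.
\item Evaluate $f$ at $x_\pm=x_k\pm\alpha_ke_{i_k}$.
\item Let $x_{k+1}$ be the best of $x_k,x_+,x_-$, with ties broken in this order.
\end{enumerate}
\end{description}
\end{algorithm}

\section{Paper Overview and Contributions}

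We show that the answer depends on whether the sampling distribution may concentrate.

\subsection{Sampling rules}

Algorithm~\ref{alg:stp} is \STPIS{} with its probabilities and stepsizes left free. The \emph{history} consists of all earlier choices and all exact function values seen so far. A \emph{rule} is any measurable way of making the choices in Steps 1 and 2, for every possible history. It may use private randomness, the problem constants, and unlimited memory and computation. In particular, it may fit any surrogate model. It has no other access to $f$, so $K$ iterations cost $2K+1$ evaluations.

We call a rule \emph{$q$-diffuse} if there is a fixed set $I$ of at least $n/2$ coordinates such that $p_i^k\le q$ for all $i\in I$, all $k$ and all histories. Every constant probability vector, however nonuniform, is $(2/n)$-diffuse.

We consider two function classes.

\begin{assumption}\label{ass:convex}
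The function $f$ is convex, and $\|x-x_*\|\le R$ whenever $f(x)\le f(x_0)$.
\end{assumption}

\begin{assumption}\label{ass:strong}
The function $f$ is $\lambda$-strongly convex. In this case we set $\kappa=\bar L/\lambda$.
\end{assumption}

\subsection{Complexity bounds}

Table~\ref{tab:summary} summarizes the results. \emph{In high dimension, no diffuse rule accelerates} (Theorems~\ref{thm:lower} and~\ref{thm:lowerconvex}). This covers constant probabilities with arbitrary stepsize control. It also covers adaptive importance sampling that oversamples coordinates by factors up to $\sqrt{n/\kappa^3}$. The best such rule has worst-case complexity $\tilde\Theta(n\kappa)$, so a surrogate can save at most logarithmic factors.

On the other hand, \emph{a concentrated rule does accelerate}, in every dimension (Theorem~\ref{thm:upper}). Its bound $\tilde O(n\kappa^{2/3})$ counts every evaluation, including those used to find stepsizes, and every improving trial is accepted. Adaptive importance sampling is therefore polynomially stronger than every fixed importance sampling for Algorithm~\ref{alg:stp}, even when all $L_i$ are equal.

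\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
\toprule
Assumptions on $f$ & \STPIS{} \cite{Bibi} & Best diffuse rule [NEW] & Concentrated rule [NEW]\\
\midrule
Convex, $R<\infty$ & $O(n^2\bar LR_\infty^2/\epsilon)$ & $\tilde\Theta(n\bar LR^2/\epsilon)$ & $\tilde O\big(n(\bar LR^2/\epsilon)^{2/3}\big)$\\
$\lambda$-strongly convex & $\tilde O(n\kappa)$ & $\tilde\Theta(n\kappa)$ & $\tilde O(n\kappa^{2/3})$\\
\bottomrule
\end{tabular}
\caption{Worst-case iteration counts under Assumption~\ref{ass:smooth}. In the first row $\epsilon\le\bar LR^2$, and $R_\infty$ is the $\ell_\infty$ radius of the level set, so one may take $R^2=nR_\infty^2$. The lower bounds need the conditions on dimension, probabilities and accuracy in Theorems~\ref{thm:lower} and~\ref{thm:lowerconvex}.}
\label{tab:summary}
\end{table}

\subsection{Techniques}

On a quadratic with Hessian $H$, a successful step of length $\alpha$ decreases $f$ by $\alpha(|\nabla_if|-\alpha H_{ii}/2)$. To cross a long, shallow valley quickly, a method must take long steps that decrease $f$ very little. It must therefore know $\nabla_if$ accurately \emph{before} it steps.

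For the lower bound, we couple the coordinates through a random matrix. Each step then blurs the other partial derivatives, while an iteration can measure only one of them. Random quadratics are a standard source of query lower bounds \cite{SER,BHSW}, where they hide the solution. Here they hide the step lengths needed to reach it. The main lemma shows that all points with many predictable derivatives lie in one thin ellipsoid. Its proof uses the optimal designs of Kiefer and Wolfowitz \cite{KW}.

For the upper bound, we jump along chords of a level set toward an auxiliary point, at a rate proportional to the slope. The jumps are borrowed from over-relaxation \cite{Young,Adler}, and the rates from rejection-free Monte Carlo \cite{PW,MKK}. An exponential-moment argument in the spirit of Jarzynski \cite{Jar} then replaces the momentum step of linear coupling \cite{AO}.

\section{Diffuse Case}

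We begin with the lower bounds. All proofs are in the appendix.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\kappa=L/\lambda\ge8$, $n\ge2$ and $n\ge C\kappa^3\log^2n$. Fix a starting point and an $(n\kappa^3)^{-1/2}$-diffuse rule. Then there is a quadratic $f$ satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:strong}, with all $L_i=L$, such that
\[
\Prob\Big(f(x_K)-f_*>\tfrac18\big(f(x_0)-f_*\big)\Big)\ge\frac12
\qquad\text{for all }K\le\frac{c\,n\kappa}{\log^2n}.
\]
In particular, this holds for every rule with constant probabilities.
\end{theorem}

\begin{theorem}\label{thm:lowerconvex}
Let $L,R,\epsilon>0$ and put $\kappa=LR^2/(16\epsilon)$. Suppose that $\kappa$, $n$ and the rule satisfy the conditions of Theorem~\ref{thm:lower}. Then there is a quadratic $f$ satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:convex}, with all $L_i=L$, such that $\Prob(f(x_K)-f_*>\epsilon)\ge1/2$ for all $K\le cn\kappa/\log^2n$.
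\end{theorem}

The bounds of \cite{Bibi} in Table~\ref{tab:summary} use a finite-difference stepsize, which needs a preliminary evaluation on the sampled line. In Algorithm~\ref{alg:stp} this amounts to sampling a coordinate twice in a row, so our lower bounds do not apply to it. They are nevertheless matched by a diffuse rule, using dyadic stepsizes as in \cite{GLD}.

\begin{proposition}\label{prop:match}
Let Assumption~\ref{ass:smooth} hold, and let $\Delta_0\ge f(x_0)-f_*$. Take $p_i^k=L_i/\Lambda$ and $\alpha_k=2^{-t_k}\sqrt{2\Delta_0/L_{i_k}}$, with $t_k$ uniform on $\{0,\dots,M-1\}$ for a suitable $M=\tilde O(1)$. Then $\E f(x_K)-f_*\le\epsilon$ after $K=\tilde O(\Lambda R^2/\epsilon)$ iterations under Assumption~\ref{ass:convex}, and after $K=\tilde O(\Lambda/\lambda)$ iterations under Assumption~\ref{ass:strong}.
\end{proposition}

\section{Concentrated Case}

We now remove the restriction on the probabilities.

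\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:smooth} hold. Put $\chi=\max\{1,\bar LR^2/\epsilon\}$ under Assumption~\ref{ass:convex}, or $\chi=2\kappa$ under Assumption~\ref{ass:strong}. Let $\Delta_0\ge f(x_0)-f_*$, $0<\epsilon<\Delta_0$, $0<\delta<1$ and $J=\lceil\log_2(\Delta_0/\epsilon)\rceil$. There is a rule, depending only on the $L_i$, on $R$ or $\lambda$, and on $\Delta_0,\epsilon,\delta$, for which Algorithm~\ref{alg:stp} satisfies $f(x_K)-f_*\le\epsilon$ with probability at least $1-\delta$, where
\[
K=O\Big(n\chi^{2/3}\,\log^2(2n\chi)\,J\log\frac{2J}{\delta}\Big).
\]
\end{theorem}

The rule works in epochs, each of which tries to halve a bound $\Delta$ on the error. An epoch with inputs $\Delta$ and $R$ uses $\chi=\max\{1,\bar LR^2/\Delta\}$ and
\begin{equation}\label{eq:parameters}
\begin{gathered}
N=\big\lceil C_1n\chi^{2/3}\log(2n\chi)\big\rceil,\qquad
\theta=\frac{\Delta}{64n\chi^{1/3}},\qquad
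\eta=\frac{R}{N^3},\\
\beta=\frac{32SR^2}{N\Delta},\qquad
\gamma=\frac1{10R\sqrt\Lambda},
\end{gathered}
\end{equation}
where $C_1$ is a large absolute constant. We write $[t]$ for $t$ rounded toward zero to a multiple of $\eta$.

Algorithm~\ref{alg:epoch} describes an epoch in idealized form. Lemma~\ref{lem:implement} realizes each of its rounds by $O(\log N)$ iterations of Algorithm~\ref{alg:stp} on a single coordinate. The auxiliary point $z$ only determines probabilities and step lengths, and the rule never needs the value $f(z)$.

\begin{algorithm}[t]
\caption{\textbf{One Epoch, Idealized}}\label{alg:epoch}
\begin{description}
\item[Initialization] Set $x$ and $z$ to the current iterate.
\item[For at most $N$ rounds, while $\|z-x\|\le5R$]\mbox{}
\begin{enumerate}
\item Select one action: \emph{poll} $i$ with probability $\sqrt{L_i}/(2S)$, or \emph{push} $i$ with probability $\gamma\sqrt{L_i}\,|z_i-x_i|$. With the remaining probability, skip the round.
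\item Let $h$ be $\nabla_if(x)$ plus noise uniform on $[-L_i\eta,L_i\eta]$.
\item If the action is a poll, set $z_i\leftarrow z_i-[\beta h/\sqrt{L_i}]$.
\item If $h^2>L_i\theta$, call the round \emph{steep} and set $x_i\leftarrow x_i-[h/L_i]$.
\item If the action is a push and the round is not steep, let $\sigma=\sign(z_i-x_i)$. Draw $\xi$ uniformly from $(0,\eta\sqrt{L_i\theta}]$ and $u$ uniformly from $\{1,\dots,|z_i-x_i|/\eta\}$. If $\xi\le-\sigma\eta h-2L_i\eta^2$, then \emph{slide} to $x+t\sigma\eta e_i$, where $t\le u$ is the largest integer with $f(x+t\sigma\eta e_i)\le f(x)-\xi$.
\end{enumerate}
\end{description}
\end{algorithm}

Theorem~\ref{thm:upper} also shows that Theorem~\ref{thm:lower} needs some condition on the dimension. Uniform sampling can imitate any rule by choosing $\alpha_k=0$ until the desired coordinate appears. This takes $\tilde O(n^2\kappa^{2/3})$ iterations in expectation, which improves on $n\kappa$ when $n\ll\kappa^{1/3}$.

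\section{Conclusion}

In high dimension, learning from past function values cannot accelerate the three points method while its sampling stays diffuse. Concentrated sampling lowers the exponent of the condition number from $1$ to at most $2/3$. We have not determined whether Algorithm~\ref{alg:stp} can reach the exponent $1/2$ of unrestricted derivative-free methods, and we do not claim that the thresholds in Theorem~\ref{thm:lower} are sharp. The accelerated rule relies on exact values and has large constants, and we have not tested it numerically.

\appendix

\section{Preliminaries}

We use three standard facts.
\begin{description}
\item[(F1)] \cite{RIP} There is an absolute $C_0\ge1$ such that, for $n\ge2$, $1\le r\le n$ and $m\ge C_0r\log n$, there are unit vectors $u_1,\dots,u_n\in\R^m$ with the following property. The Gram matrix of any $r$ or fewer of them has all its eigenvalues in $[3/4,5/4]$.
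\item[(F2)] \cite{DS} Let $\Gamma$ be a standard Gaussian vector in the space of symmetric $m\times m$ matrices with the Frobenius inner product. Then $G=\sqrt{2/m}\,\Gamma$ satisfies $\Prob(\|G\|>3)\le2e^{-m/4}$.
\item[(F3)] Suppose we observe $\langle\Gamma,X_1\rangle,\dots,\langle\Gamma,X_k\rangle$, where each $X_l$ is chosen from the earlier observations and independent randomness. Then the component of $\Gamma$ orthogonal to $X_1,\dots,X_k$ is conditionally standard Gaussian. This follows by induction from the independence of orthogonal Gaussian components.
\end{description}

If $f$ is convex and satisfies Assumption~\ref{ass:smooth}, then
\[
f(x+v)\le\sum_i\frac{L_i}{\Lambda}\,f\Big(x+\frac{\Lambda}{L_i}v_ie_i\Big)\le f(x)+\langle\nabla f(x),v\rangle+\frac\Lambda2\|v\|^2 ,
\]
so $\nabla f$ is $\Lambda$-Lipschitz.

\begin{lemma}\label{lem:gauss}
Let $\mu>0$ and $\zeta\ge1$. If $X$ is Gaussian with standard deviation $\varsigma\ge2\zeta\mu$, then
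$\Prob(X\ge0)\le2\,\Prob(X\ge\mu)+e^{-\zeta^2/2}$.
\end{lemma}
\begin{proof}
Let $Y=(X-\E X)/\varsigma$ and $b=\mu/\varsigma$. Shifting the Gaussian density gives $\Prob(X\ge\mu)=\E[\one\{X\ge0\}e^{-bY-b^2/2}]$. When $Y\le\zeta$, the exponential is at least $e^{-5/8}>1/2$. Finally, $\Prob(Y>\zeta)\le e^{-\zeta^2/2}$.
\end{proof}

\section{Diffuse Case}

\subsection{The hard function}

By scaling, take $L=1$ and $\lambda=1/\kappa$. Give each coordinate outside the set $I$ the separate term $\frac\lambda2(x_i-x_{0,i})^2$. Iterations on these coordinates neither move nor reveal anything. After replacing $n$ by $|I|$ and adjusting $c$ and $C$, we may therefore assume that $p_i^k\le(n\kappa^3)^{-1/2}$ for all $i$ and that $\sum_ip_i^k\le1$. With the remaining probability, the iteration does nothing.

Set
\[
\ell=\log n,\quad K=\Big\lfloor\frac{cn\kappa}{\ell^2}\Big\rfloor,\quad r=\big\lfloor\sqrt{n\kappa^3}\big\rfloor,\quad m=\lceil C_0r\ell\rceil,\quad \tau^2=2^{22}m\ell\lambda^2 .
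\]
Since the method is monotone, it suffices to treat this value of $K$. For large $C$ we have
\begin{equation}\label{eq:sizes}
\kappa^2\le r\le m\le n/8,\qquad \tau\ge1,\qquad \tau/\sqrt r=O(\ell/\kappa).
\end{equation}

Let $A$ be the matrix with the columns $u_i$ from (F1). The vector $rp^k$ lies in $[0,1]^n$ and has sum at most $r$. It is thus a convex combination of indicator vectors of sets of size at most $r$, and (F1) gives
\begin{equation}\label{eq:isotropy}
\sum_ip_i^ku_iu_i^\top\preceq\frac2rI_m .
\end{equation}

Let $\Pi$ be the orthogonal projection onto the row space of $A$. Averaging over signs gives a vector $x_0\in\{\pm1\}^n$ with $\|\Pi x_0\|^2\le m$. After a translation, it is the starting point. With $G$ from (F2), define
\[
f(x)=\frac\lambda2\|x\|^2+\frac1{16}\,w^\top(4I_m+G)\,w,\qquad w=A(x-x_0).
\]
On the event $\mathcal G=\{\|G\|\le3\}$, this function is $\lambda$-strongly convex and its Hessian has diagonal entries at most $\lambda+7/8\le1$. Moreover,
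\begin{equation}\label{eq:values}
f(x_0)=\frac{\lambda n}2,\qquad 0\le f_*\le f(\Pi x_0)\le\frac{\lambda n}{16}.
\end{equation}
On $\mathcal G$, the vectors $w_k=A(x_k-x_0)$ also satisfy $\|w_k\|^2\le16f(x_0)\le n$. We run the rule for every $G$, and condition on $\mathcal G$ only at the end.

Let $a_k=\min\{1,\|x_{k+1}-x_k\|\}$. Our aim is to show that $\sum_{k<K}a_k<n/2$ with good probability. This is automatic if $K<n/2$, so we assume that $K\ge n/2$.

\subsection{Predictable coordinates}

For $y,w\in\R^m$, put $y\odot w=(yw^\top+wy^\top)/\sqrt2$. Then $\|y\odot w\|_F\ge\|y\|\|w\|$, and $\langle X,y\odot w\rangle=\sqrt2\,y^\top Xw$ for symmetric $X$.

We reveal all the numbers $u_i^\top Gu_i$ at the start, and we reveal $u_{i_k}^\top Gw_k$ after $\alpha_k$ has been chosen. These numbers determine every function value that the rule sees. Let $\mathcal F_k$ denote everything revealed or drawn before $i_k$, and let
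\[
\mathcal K_k=\operatorname{span}\big(\{u_iu_i^\top:i\le n\}\cup\{u_{i_l}\odot w_l:l<k\}\big).
\]
Then $\dim\mathcal K_k\le n+K\le3K$. By (F3), conditionally on $\mathcal F_k$, the derivative $\nabla_if(x_k)$ is Gaussian with variance $\dist^2(u_i\odot w_k,\mathcal K_k)/(64m)$.

Call iteration $k$ \emph{predictable} if $\dist^2(u_{i_k}\odot w_k,\mathcal K_k)\le\tau^2/2$. The other iterations cannot carry the method far.

\begin{lemma}\label{lem:unpredictable}
We have $\E\sum_{k<K}a_k\one\{k\text{ is not predictable}\}\le n/32+O(K/\kappa)$.
\end{lemma}
\begin{proof}
Let $\mu=64\lambda$ and $\zeta=\sqrt{2\ell}$. Condition on $\mathcal F_k$, $i_k$ and $\alpha_k>0$ in an iteration that is not predictable. The two variables
\[
X_\pm=\frac{f(x_k)-f(x_k\pm\alpha_ke_{i_k})}{\alpha_k}
\]
equal $\mp\nabla_{i_k}f(x_k)$ plus a known constant. They are Gaussian with variance at least $\tau^2/(128m)=4\zeta^2\mu^2$. By Lemma~\ref{lem:gauss},
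\[
\Prob(x_{k+1}\ne x_k)\le4\,\Prob(B_k)+2/n,\qquad B_k=\{f(x_k)-f(x_{k+1})\ge\mu\alpha_k\}.
\]
Multiply by $\min\{1,\alpha_k\}$, take expectations and sum. On $\mathcal G$ we have $\sum_k\alpha_k\one\{B_k\}\le f(x_0)/\mu=n/128$. The expectation in the statement is therefore at most $n/32+8Ke^{-m/4}+2K/n$, and \eqref{eq:sizes} completes the proof.
\end{proof}

For a subspace $\mathcal K$ of symmetric matrices, let $\nu(w,\mathcal K)$ be the number of eigenvalues at most $\tau^2$ of the quadratic form $y\mapsto\dist^2(y\odot w,\mathcal K)$. Put $\nu_k=\nu(w_k,\mathcal K_k)$. In a predictable iteration, $u_{i_k}$ has at least half of its squared norm in the span of the corresponding eigenvectors. Markov's inequality and \eqref{eq:isotropy} give
\begin{equation}\label{eq:predictable}
\Prob(k\text{ is predictable}\mid\mathcal F_k)\le4\nu_k/r .
\end{equation}
The next lemma describes the points at which $\nu$ can be large.

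\begin{lemma}\label{lem:ellipsoid}
Let $\dim\mathcal K\le3K$, let $j\in[r/\kappa,r]$ be an integer, and put
\[
\mathcal P=\{w\in\R^m:\|w\|^2\le n,\ \nu(w,\mathcal K)\ge j\}.
\]
There are a matrix $0\preceq Q\preceq I_m$ and a set $Z$ of at most $r/\kappa$ coordinates such that
\[
w^\top Qw\le2\tau^2\ \ (w\in\mathcal P),\qquad Qu_i=0\ \ (i\in Z),\qquad u_i^\top Qu_i\ge\tfrac12\ \ (i\notin Z).
\]
\end{lemma}
\begin{proof}
Let $D=\lceil12K/j\rceil\le13K\kappa/r$. Since $r^2\ge n\kappa^3/4$, for small $c$ we have
\begin{equation}\label{eq:D}
5D\ell\le r/\kappa,\qquad\text{and in particular}\qquad D\le j/2 .
\end{equation}
The set $\mathcal P$ is compact and contains $0$. Let $\mathcal M$ be the convex hull of $\{ww^\top:w\in\mathcal P\}$.

\emph{Step 1.} We claim that every $\Sigma\in\mathcal M$, with eigenvalues $s_1\ge\dots\ge s_m$, satisfies
\begin{equation}\label{eq:tail}
\sum_{l>D}s_l\le\tau^2 .
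\end{equation}
We may assume $s_D>0$. Let $B$ multiply the $l$th eigenvector by $\sqrt{s_D/s_l}$ for $l\le D$, and fix the others. Then $\|B\|\le1$ and
\[
B\Sigma B\preceq s_DI_m,\qquad \tr(B\Sigma B)=Ds_D+\sum_{l>D}s_l .
\]
Let $X_1,\dots,X_d$, with $d\le3K$, be an orthonormal basis of $B\mathcal KB$.

Fix $w\in\mathcal P$. There are $j-D\ge j/2$ orthonormal vectors $y$ that are orthogonal to the first $D$ eigenvectors and satisfy $\dist(y\odot w,\mathcal K)\le\tau$. For each of them, $B(y\odot w)B=y\odot Bw$. The map $X\mapsto BXB$ is a contraction, so $y\odot Bw$ is within distance $\tau$ of $B\mathcal KB$. Thus
\[
\|Bw\|^2\le\|y\odot Bw\|_F^2\le\tau^2+2\sum_{l=1}^d(y^\top X_lBw)^2 .
\]
Averaging over these $y$ gives $\|Bw\|^2\le\tau^2+\frac4j\sum_l\|X_lBw\|^2$. Now average over $w$ with the weights that represent $\Sigma$:
\[
Ds_D+\sum_{l>D}s_l\le\tau^2+\frac{12K}{j}\,s_D .
\]
This proves \eqref{eq:tail}.

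\emph{Step 2.} Let $\Sigma$ maximize $\log\det(I_m+D\Sigma/\tau^2)$ over $\mathcal M$, and put $Q_0=(I_m+D\Sigma/\tau^2)^{-1}$. First-order optimality and \eqref{eq:tail} give, for every $w\in\mathcal P$,
\[
w^\top Q_0w\le\tr(Q_0\Sigma)=\sum_l\frac{s_l}{1+Ds_l/\tau^2}\le D\cdot\frac{\tau^2}{D}+\tau^2=2\tau^2 .
\]
Apply Jensen's inequality to the first $D$ eigenvalues and \eqref{eq:tail} to the rest. Since $\tr\Sigma\le n$ and $\tau\ge1$, we obtain
\[
\log\det Q_0^{-1}\le D\log(1+n)+D\le2D\ell .
\]

\emph{Step 3.} For a set $Z$ of coordinates, define $Q_Z\preceq Q_0$ by
\[
w^\top Q_Zw=\min\big\{(w+v)^\top Q_0(w+v):v\in\operatorname{span}\{u_i:i\in Z\}\big\}.
\]
Start from $Z=\emptyset$. While some $i\notin Z$ has $u_i^\top Q_Zu_i<1/2$, add the first such $i$ to $Z$. Let $A_Z$ consist of the selected columns. Each addition multiplies $\det(A_Z^\top Q_0A_Z)$ by $u_i^\top Q_Zu_i$. By interlacing, every compression of $Q_0\preceq I_m$ to a subspace has determinant at least $\det Q_0$. Hence, as long as $|Z|\le r$,
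\[
2^{-|Z|}\ge\det(A_Z^\top Q_0A_Z)\ge\det(A_Z^\top A_Z)\det Q_0\ge(3/4)^{|Z|}e^{-2D\ell}.
\]
This forces $|Z|\le5D\ell$. By \eqref{eq:D}, the process stops with $|Z|\le r/\kappa$, and $Q=Q_Z$ has the required properties.
\end{proof}

We now show that the method cannot move much while it is inside such an ellipsoid.

\begin{lemma}\label{lem:scale}
Let $j\in[r/\kappa,r]$ be an integer. Let $E_k$ be the event that iteration $k$ is predictable, $\|w_k\|^2\le n$, and $2j\le\min\{\nu_k,2r\}<4j$. Then
\[
\E\sum_{k<K}a_k\one\{E_k\}=O(K\ell/\kappa).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:predictable}, $\Prob(E_k)\le16j/r$; this is trivial when $4j>2r$. Split the iterations into at most $2K/j$ consecutive windows of length at most $j$. For a window starting at $k_0$, apply Lemma~\ref{lem:ellipsoid} to $\mathcal K_{k_0}$. The resulting $Q$ and $Z$ are determined by $\mathcal F_{k_0}$. Put $V_k=w_k^\top Qw_k$.

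For $k$ in the window, the quadratic forms defining $\nu(w_k,\mathcal K_{k_0})$ and $\nu_k$ differ by a form of rank at most $j$. On $E_k$ we therefore have $\nu(w_k,\mathcal K_{k_0})\ge\nu_k-j\ge j$, and hence $V_k\le2\tau^2$.

If $i_k\in Z$, then $V_{k+1}=V_k$. Otherwise, write $w_{k+1}=w_k+tu_{i_k}$, where $|t|\ge a_k$. Then
\[
V_{k+1}\ge V_k+2t\,u_{i_k}^\top Qw_k+\frac{t^2}2\ge V_k+\frac{a_k^2}4-Y_k,\qquad Y_k=4(u_{i_k}^\top Qw_k)^2 .
\]
By \eqref{eq:isotropy} and $Q^2\preceq Q$, we have $\E[Y_k\mid\mathcal F_k]\le8V_k/r$.

Let $\phi(v)=\min\{v,4\tau^2\}$. With the convention $0/0=0$,
\[
\phi(V_{k+1})\ge\phi(V_k)+\frac{a_k^2}4\one\{V_k\le2\tau^2,\ i_k\notin Z\}-4\tau^2\frac{Y_k}{V_k}.
\]
For $V_k\le2\tau^2$, this holds because $V_k+a_k^2/4\le4\tau^2$. For larger $V_k$, it follows from $\phi((V_k-Y_k)_+)\ge\phi(V_k)(1-Y_k/V_k)$, which holds by concavity. Summing over the window gives
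\[
\E\sum_{k\text{ in the window}}a_k^2\one\{E_k,\ i_k\notin Z\}\le4\Big(4\tau^2+\frac{32\tau^2j}{r}\Big)\le144\tau^2 .
\]
Also, $\Prob(i_k\in Z\mid\mathcal F_k)\le|Z|/r\le1/\kappa$. Sum over the windows and apply the Cauchy--Schwarz inequality:
\[
\E\sum_{k<K}a_k\one\{E_k\}\le\frac K\kappa+\sqrt{\frac{288\tau^2K}{j}\cdot\frac{16jK}{r}}
\le\frac K\kappa+\frac{68K\tau}{\sqrt r}.
\]
The claim follows from \eqref{eq:sizes}.
\end{proof}

\subsection{Proofs of the complexity bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $j_0=\lceil r/\kappa\rceil$. By \eqref{eq:predictable}, the expected number of predictable iterations with $\nu_k<2j_0$ is $O(K/\kappa)$. Iterations with $\|w_k\|^2>n$ occur only outside $\mathcal G$, so their expected number is also $O(K/\kappa)$. Every other predictable iteration is covered by Lemma~\ref{lem:scale} for some $j\in\{j_0,2j_0,4j_0,\dots\}$ with $j\le r$. There are $O(\ell)$ such values. Together with Lemma~\ref{lem:unpredictable}, this gives
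\[
\E\sum_{k<K}a_k\le\frac n{32}+O\Big(\frac{K\ell^2}{\kappa}\Big)\le\frac n8
\]
for small $c$. By Markov's inequality, $\Prob(\sum_ka_k\ge n/2)\le1/4$. Since $\Prob(\mathcal G)\ge1/2$, there is a fixed $G$ with $\|G\|\le3$ for which $\sum_ka_k<n/2$ with probability at least $1/2$.

On this event,
\[
\|x_K\|_1\ge n-\sum_i\min\{1,|x_{K,i}-x_{0,i}|\}\ge n-\sum_{k<K}a_k>\frac n2 .
\]
Hence $\|x_K\|^2>n/4$ and $f(x_K)>\lambda n/8$. By \eqref{eq:values},
\begin{equation}\label{eq:gap}
f(x_K)-f_*>\frac{\lambda n}{16}\ge\frac18\big(f(x_0)-f_*\big).
\end{equation}
Constant probabilities are covered because $2/n\le(n\kappa^3)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerconvex}]
By strong convexity and \eqref{eq:values}, the function above satisfies Assumption~\ref{ass:convex} with radius $\sqrt n$. Replace it by $Lt^2f(x/t)$, where $t=R/\sqrt n$. The coordinate constants become $L$ and the radius becomes $R$. The gap $\lambda n/16$ in \eqref{eq:gap} becomes $LR^2/(16\kappa)=\epsilon$.
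\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
Write $g=\nabla f(x_k)$. Assumption~\ref{ass:smooth} gives $g_i^2\le2L_i\Delta_0$. If $g_i^2/L_i\ge8\Delta_04^{-M}$, one of the $M$ stepsizes lies in $[|g_i|/(2L_i),|g_i|/L_i]$, and it decreases $f$ by at least $3g_i^2/(8L_i)$. Thus $r_k=\E f(x_k)-f_*$ satisfies
\[
r_{k+1}\le r_k-\frac3{8M}\Big(\frac{\E\|g\|^2}{\Lambda}-8\Delta_04^{-M}\Big).
\]
We have $\E\|g\|^2\ge r_k^2/R^2$ under Assumption~\ref{ass:convex}, and $\E\|g\|^2\ge2\lambda r_k$ under Assumption~\ref{ass:strong}. A logarithmic $M$ makes the second term in parentheses at most half of the first whenever $r_k\ge\epsilon$. Until $r_k<\epsilon$, we then have respectively
\[
r_{k+1}\le r_k-\frac{3r_k^2}{16M\Lambda R^2}\qquad\text{or}\qquad r_{k+1}\le\Big(1-\frac{3\lambda}{8M\Lambda}\Big)r_k .
\]
These recursions give the stated bounds.
\end{proof}

\section{Concentrated Case}

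\subsection{The idealized epoch}

Let $x_0$ now denote the point at which the epoch starts. Call the inputs \emph{valid} if $f(x_0)-f_*\le\Delta$ and Assumption~\ref{ass:convex} holds with radius $R$. We assume valid inputs in this subsection. For large $C_1$, the parameters \eqref{eq:parameters} satisfy
\begin{equation}\label{eq:mesh}
n\le\frac\Delta\theta\le N,\qquad \frac{\Lambda R^2}{\theta}\le64n^2\chi^{4/3}\le N^2,\qquad \Lambda R\eta\le\frac\theta N,\qquad\Lambda\eta^2\le\frac{\theta}{N^4}.
\end{equation}
By the Cauchy--Schwarz inequality, the push probabilities sum to at most $1/2$. So Step 1 of Algorithm~\ref{alg:epoch} is well defined.

In a steep round, $|h|/L_i\ge100\eta$. The step then has length in $[0.99|h|/L_i,|h|/L_i]$, and $\nabla_if(x)$ has the sign of $h$ and magnitude at least $0.99|h|$. By Assumption~\ref{ass:smooth},
\begin{equation}\label{eq:steep}
\text{a steep round decreases $f$ by at least }\frac{h^2}{3L_i}>\frac\theta3 .
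\end{equation}
Call a round \emph{large} if it decreases $f$ by more than $\theta/3$. No round increases $f$, so there are at most $3\Delta/\theta$ large rounds.

The states $s_k=(x_k,z_k)$, now indexed by rounds, form a Markov chain. Let
\[
\mathcal S=\big\{(x,z)\in(x_0+\eta\mathbb Z^n)^2: f(x)\le f(x_0),\ \|z-x\|\le5R\big\}.
\]
The epoch has $T\ge1$ rounds, where $T$ is the minimum of $N$ and the exit time from $\mathcal S$. In $\mathcal S$, each coordinate of $x$ or $z$ takes at most $W=13N^3$ values. Let $d(s)$ be the expected decrease of $f$ in a round started at $s$. Then $\E\sum_{k<T}d(s_k)\le\Delta$.

Let $P(s',s)$ be the transition probability from $s'$ to $s$, multiplied by $\omega=1/(nW^2N)$ if this transition is large. Put $b=\gamma/\sqrt\theta$. The next lemma says that less mass enters a state than leaves it when $z-x$ is a good descent direction.

\begin{lemma}\label{lem:column}
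Every $s=(x,z)\in\mathcal S$ satisfies $\sum_{s'\in\mathcal S}P(s',s)\le1-\Psi(s)$, where
\[
\Psi(s)=b\big(\langle\nabla f(x),x-z\rangle-2n\theta\big)-\frac{3d(s)}\theta-\frac1N .
\]
\end{lemma}
\begin{proof}
Write $g=\nabla f(x)$ and $v=z-x$. There are four ways to arrive at $s$.

\emph{Large rounds.} The source differs from $s$ only in $x_i$ and $z_i$, for one $i$. There are at most $nW^2$ sources, so these rounds contribute at most $1/N$.

\emph{Polls that are not steep.} They keep $x$ fixed and translate $z$ by a vector whose law depends only on $x$. They contribute at most $1/2$.

\emph{Skipped rounds and pushes without a move.} They contribute at most $1/2$ minus the probability of a slide from $s$. The probability of a slide along coordinate $i$ is
\[
b|v_i|\,\E\big[(-\sigma h-2L_i\eta)_+\one\{h^2\le L_i\theta\}\big]
\ge b(-g_iv_i)_+-3bL_i\eta|v_i|-b|v_i|\,\E\big[|h|\one\{h^2>L_i\theta\}\big].
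\]
When $h^2>L_i\theta$, we have $b|v_i||h|\le\gamma\sqrt{L_i}|v_i|\cdot h^2/(L_i\theta)$. By \eqref{eq:steep}, the last terms therefore sum over $i$ to at most $3d(s)/\theta$.

\emph{Slides that are not large.} Fix $i$ and $\sigma$. Describe a slide from $x'$ by its level $c'=f(x')-\xi$ and its cap $x'+u\sigma\eta e_i$. For a given source and cap, the probability density of the level is at most
\[
\gamma\sqrt{L_i}\,|z_i-x_i'|\cdot\frac{\eta}{|z_i-x_i'|}\cdot\frac1{\eta\sqrt{L_i\theta}}=b .
\]
The test in Step 5 and Assumption~\ref{ass:smooth} imply $f(x'+\sigma\eta e_i)<c'<f(x')$. By convexity along the line, the level determines the source.

Suppose that the slide ends at $x$. If its cap is $x$, then $c'\in[f(x),f(x)+\theta/3]$, which contributes at most $b\theta/3$ for each $\sigma$. Otherwise $\sigma=\sign v_i$, the cap is one of $|v_i|/\eta$ points beyond $x$, and $c'\in[f(x),f(x+\sigma\eta e_i))$. This interval has length at most $\eta(\sigma g_i)_++L_i\eta^2/2$. Slides along coordinate $i$ thus contribute at most
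\[
b\big((g_iv_i)_++\tfrac12L_i\eta|v_i|+\theta\big).
\]

Add the four contributions. Use $(g_iv_i)_+-(-g_iv_i)_+=g_iv_i$, and note that $\frac72\eta\sum_iL_i|v_i|\le18\Lambda R\eta\le\theta$ by \eqref{eq:mesh}.
\end{proof}

Since $\log|\mathcal S|=O(n\log N)$, mass cannot keep spreading out for long. Hence $z-x$ cannot be a good descent direction on average.

\begin{lemma}\label{lem:entropy}
We have $\E\sum_{k<T}\langle\nabla f(x_k),x_k-z_k\rangle\le N\Delta/16$.
\end{lemma}
\begin{proof}
Let $H_k$ be the number of large rounds among the first $k$. Define
\[
Y_k=\sum_{l=0}^k\Psi(s_l)-H_k\log\frac1\omega,\qquad M_k(s)=\E\big[e^{Y_k}\one\{k<T,\ s_k=s\}\big].
\]
Since $z_0=x_0$, we have $M_0\le1$. If $M_k\le1$ on $\mathcal S$, then Lemma~\ref{lem:column} gives
\[
M_{k+1}(s)\le e^{\Psi(s)}\sum_{s'\in\mathcal S}M_k(s')P(s',s)\le e^{\Psi(s)}\big(1-\Psi(s)\big)\le1 .
\]
Therefore $\E e^{Y_{T-1}}\le N|\mathcal S|\le NW^{2n}$. Jensen's inequality now yields
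\[
b\,\E\sum_{k<T}\langle\nabla f(x_k),x_k-z_k\rangle
\le2bNn\theta+\frac{3\Delta}\theta+1+\log(NW^{2n})+\frac{3\Delta}{\theta}\log\frac1\omega .
\]
By \eqref{eq:mesh}, the last four terms total $O(\Delta\theta^{-1}\log N)$. Since $1/b=10R\sqrt{\Lambda\theta}$, the expectation is at most
\[
2Nn\theta+O\big(\Delta R\sqrt{\Lambda/\theta}\,\log N\big)\le\frac{N\Delta}{32}+O\big(\Delta n\chi^{2/3}\log N\big).
\]
For large $C_1$, this is at most $N\Delta/16$.
\end{proof}

\begin{lemma}\label{lem:epoch}
We have $\Prob\big(f(x_T)-f_*>2\Delta/5\big)\le3/8$.
\end{lemma}
\begin{proof}
In a poll, the increment $[\beta h/\sqrt{L_i}]$ differs from $\beta\nabla_if(x)/\sqrt{L_i}$ by at most $\eta(\beta\sqrt{L_i}+1)$, and its square is at most $\beta^2h^2/L_i$. For $k<T$ we have $\|z_k-x_*\|\le6R$, and \eqref{eq:mesh} gives $6R\eta(\Lambda+S/\beta)\le\theta$. Using \eqref{eq:steep} for the second-order term, we obtain
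\[
\E\big[\|z_{k+1}-x_*\|^2\mid s_k\big]\le\|z_k-x_*\|^2-\frac\beta S\big(\langle\nabla f(x_k),z_k-x_*\rangle-\theta\big)+\beta^2\big(\theta+3d(s_k)\big).
\]
Multiply by $S/\beta=N\Delta/(32R^2)$ and sum over $k<T$:
\[
\E\Big[\sum_{k<T}\langle\nabla f(x_k),z_k-x_*\rangle+\frac{N\Delta}{32R^2}\|z_T-x_*\|^2\Big]
\le\frac{N\Delta}{32}+N\theta+\beta S(N\theta+3\Delta).
\]
Here $N\theta\le N\Delta/64$. Since $S^2R^2/\Delta\le n^2\chi$, the last term is at most
$\frac12n\chi^{2/3}\Delta+96n^2\chi\Delta/N\le N\Delta/32$. Adding Lemma~\ref{lem:entropy} and using convexity gives
\[
\E\Big[\sum_{k<T}\big(f(x_k)-f_*\big)+\frac{N\Delta}{32R^2}\|z_T-x_*\|^2\Big]\le\frac{9N\Delta}{64}.
\]
Suppose that $f(x_T)-f_*>2\Delta/5$. If $T=N$, the sum is at least $2N\Delta/5$. If $T<N$, then $\|z_T-x_*\|>4R$, so the second term is at least $N\Delta/2$. By Markov's inequality, the probability is at most $45/128<3/8$.
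\end{proof}

\subsection{Realization by three-point iterations}

Algorithm~\ref{alg:stp} has no derivatives and must accept every improvement. The next lemma handles both restrictions.

\begin{lemma}\label{lem:implement}
There is a rule for Algorithm~\ref{alg:stp} that always finishes an epoch in $O(N\log N)$ iterations. For valid inputs, it ends at a point with $f-f_*\le\Delta/2$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
The rule stores lattice points $x$ and $z$. We write $\tilde x$ for its actual iterate.

\emph{Slopes.} In Step 2, the rule makes one iteration on coordinate $i$ with stepsize $\eta'=\eta N^{-8}\min_jL_j/\Lambda$. It uses the forward difference in place of $\nabla_if(x)$. This probe may move $\tilde x$ by $\eta'$. All other displacements are applied to both $\tilde x$ and $x$, so $\|\tilde x-x\|\le N\eta'$ throughout. After the probe, $|h-\nabla_if(\tilde x)|\le\frac54L_i\eta$. A steep step is therefore an improvement, and the opposite trial is worse by convexity. It takes one iteration.

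\emph{Slides.} For a slide starting at $\tilde x$, put $\psi(t)=f(\tilde x+t\sigma\eta e_i)-f(\tilde x)+\xi$ and $\epsilon_0=L_i\eta^2/4$. The test in Step 5 and Assumption~\ref{ass:smooth} give
\[
\psi(1)\le-\epsilon_0,\qquad \psi(u)\le2\epsilon_0W^2 .
\]
We seek the largest integer $t_*\le u$ with $\psi(t_*)\le0$, approaching it from above. Start with $t=u$. Try the points with indices $t$ and $t-1$ in turn, and stop as soon as $\psi\le0$. If both values are positive, repeat with
\[
t'=\Big\lfloor t-\frac{\psi(t)}{q(t)}\Big\rfloor,\qquad q(t)=\psi(t)-\psi(t-1).
\]
By convexity, $t_*\le t'<t-1$.

The trials have decreasing values, because $\psi$ is strictly increasing on the integers in $[t_*,u]$. Each trial is one three-point iteration from the current iterate. Its mirror point is worse than the current iterate, whether that iterate has index $0$ or is an earlier trial. So accepting improvements along the way does no harm, and the search ends at index $t_*$.

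To count the trials, we use the standard analysis of the discrete Newton method \cite{Rad}. If $\psi(t')>0$, convexity gives $\psi(t)\ge\psi(t')+q(t')\psi(t)/q(t)$. Hence $\psi(t')q(t')\le\psi(t)q(t)/4$. Whenever the search repeats,
\[
\epsilon_0/W\le q(t)<\psi(t)\le2\epsilon_0W^2 .
\]
It therefore makes $O(\log W)=O(\log N)$ trials. This count does not require valid inputs.

\emph{Coupling.} Run this process alongside Algorithm~\ref{alg:epoch}, and suppose that their states $(x,z)$ agree at the start of a round. Since $\nabla f$ is $\Lambda$-Lipschitz, the measured slope is within $2\Lambda N\eta'$ of $\nabla_if(x)$. Owing to the uniform noise, the two values of $h$ can be coupled to agree except with probability $\Lambda N\eta'/(L_i\eta)\le N^{-7}$.

For each of the at most $W$ indices $t$, replacing $x$ by $\tilde x$ changes $f(x+t\sigma\eta e_i)-f(x)$ by at most $5R\Lambda N\eta'$. Since $\xi$ is uniform, the two slides choose different indices with probability at most
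\[
\frac{5WR\Lambda N\eta'}{\eta\sqrt{L_i\theta}}\le5WN^{-7}R\sqrt{\Lambda/\theta}\le65N^{-3}.
\]
The two processes thus agree throughout the epoch with probability at least $7/8$. For valid inputs, we also have $f(\tilde x_T)-f(x_T)\le2\Lambda RN\eta'\le\Delta/10$ on this event. Lemma~\ref{lem:epoch} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In stage $j=0,\dots,J-1$, run $\lceil\log_2(J/\delta)\rceil$ consecutive epochs with $\Delta=2^{-j}\Delta_0$. Under Assumption~\ref{ass:convex}, use the given radius $R$. Under Assumption~\ref{ass:strong}, use $R=\sqrt{2\Delta/\lambda}$. In both cases, the parameter $\chi$ of each epoch is at most the one in the theorem.

If the error is at most $\Delta$ when a stage begins, then monotonicity makes all inputs in that stage valid. By Lemma~\ref{lem:implement}, the stage ends with error at most $\Delta/2$ except with probability $\delta/J$. A union bound over the stages gives the accuracy. Each epoch takes $O(n\chi^{2/3}\log^2(2n\chi))$ iterations, which gives the bound on $K$.
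\end{proof}

\end{document}
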